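\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Pq}{\mathcal{P}_q}
\newcommand{\bmu}{\bar\mu}

\title{Link Functions and the Limits of Differentially Private\\ Discrete-Time Survival Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete-time survival regression divides follow-up into $q$ periods and relates the hazard to the covariates through a link function. We study how accurately the regression coefficients can be estimated from $n$ censored records under pure $\epsilon$-differential privacy, when the baseline hazard has no prescribed shape. We assume a fixed dimension, bounded coefficients, bounded non-degenerate covariates, and failure and survival probabilities bounded away from zero. The inverse link is smooth and log-concave, with a regularly varying tail curvature of index $\kappa\ge0$. Let $\rho=n^{-1/2}+(n\epsilon)^{-1}$ and fix $s>0$. If $q\le n^{1-s}$, the minimax error has order $\rho$ for every such link. If $q\ge n^{1+s}$, it has order $\rho+n^{-\kappa+o(1)}$. Thus the parametric rate is attainable uniformly in $q$ when $\kappa>1/2$, and is unattainable even without privacy when $\kappa<1/2$. The logit and complementary log-log links have minimax error of order $\rho$ for all $q$. For the probit link, which is often treated as interchangeable with them, the order is $\rho+(\log n)^{-1/2}$ once $q\ge n^{1+s}$.
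\end{abstract}

\section{Introduction}

Survival regression measures how covariates, such as a treatment or a patient's age, affect the time to an event. The records behind such a study are usually sensitive, so we would like to publish the fitted coefficients under differential privacy. Event times are recorded on a grid of days, weeks or months. A standard model for these data is
\begin{equation}\label{eq:model}
g\big(h(t\mid x)\big)=\gamma_t+x'\beta^*,\qquad t=1,\dots,q,
\end{equation}
where $h$ is the hazard, $g$ is a link function and $\gamma$ is the baseline effect \cite{allison}.

Nguy\^en and Hui \cite{nh} gave the first differentially private algorithms for this model. They represent the baseline by a spline with a few knots, and the noise scale of their perturbation algorithms grows linearly with $q$. They choose the logit link for a technical reason, and remark that the logit, complementary log-log (cloglog) and probit links look alike and give similar estimates. Accuracy is evaluated by experiment.

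This leaves three questions. Can the baseline be left unspecified, as it is in Cox regression? Must a finer time grid cost accuracy? Does the link matter? The questions are connected. An unspecified baseline has $q$ parameters, each informed by only about $n/q$ events on average. The errors in these parameters bias the estimate of $\beta^*$ by an amount that depends on the link. Privacy adds a further difficulty, because one person belongs to up to $q$ risk sets.

In this paper, we answer these questions in the minimax sense. The link enters through the function
\[
k(\lambda)=1+\lambda g''(\lambda)/g'(\lambda),
\]
which vanishes identically for $g=\log$ and so measures the departure from proportional hazards at hazard level $\lambda$. For the links that we call \emph{regular} (Definition~\ref{def:link}), $k(\lambda)=\lambda^{\kappa+o(1)}$ as $\lambda\to0$. The index $\kappa$ equals $1$ for logit and cloglog, and $0$ for probit. Write
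\[
\rho=\frac1{\sqrt n}+\frac1{n\epsilon}.
\]
For regular links, in fixed dimension, and under the boundedness and positivity conditions of Definition~\ref{def:class}, our contributions are the following. Here $s>0$ is any fixed number.
\begin{itemize}
\item For $q\le n^{1-s}$, the minimax error has order $\rho$ for every regular link. In this range, neither the number of periods nor the unknown baseline changes the rate.
\item For $q\ge n^{1+s}$, the minimax error has order $\rho+n^{-\kappa+o(1)}$. The second term is unavoidable even without privacy. Hence $\kappa=1/2$ is the threshold for root-$n$ estimation uniformly in $q$.
\item For logit and cloglog, the minimax error has order $\rho$ for all $q$, and is attained by solving $O(\log n)$ convex programs. For probit and $q\ge n^{1+s}$, it has order $\rho+(\log n)^{-1/2}$.
\end{itemize}
These are worst-case rates over baselines, covariate distributions and censoring. They do not contradict good behaviour of the probit link under a correctly specified spline baseline.

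Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} describes the model and states the main theorem. Sections~\ref{sec:pert} and~\ref{sec:samp} give two private algorithms with their guarantees. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}

Besides \cite{nh}, the closest work is that of Hung and Yu \cite{hy}. They determine minimax rates for continuous-time Cox regression under central and federated $(\epsilon,\delta)$-differential privacy, up to polylogarithmic factors. They allow growing dimension and time-varying covariates. Our optimality results concern fixed dimension and fixed covariates. In that setting we obtain pure privacy, allow arbitrary ties and a general link, and attain $\rho$ without logarithmic factors. Private tests for survival data are studied in \cite{hy2}, and locally private failure indicators in \cite{egea}.

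Without privacy, the logit link is known to be special, since conditioning on the number of events in a period removes $\gamma_t$ \cite{cox}. Tan \cite{tan} develops simple estimating equations for the logit and log links, and Baer \cite{baer} studies efficient estimation in the Cox model with ties. The cloglog link arises by grouping a continuous-time Cox model \cite{pg}. Sueyoshi \cite{suey} observed that probit hazards depart from proportionality much more than logit hazards. We know of no earlier minimax analysis, private or not, for a general link and a growing number of periods.

The $\gamma_t$ are incidental parameters in the sense of Neyman and Scott \cite{ns}. For two-period binary panels with individual effects, Chamberlain \cite{cham} showed that root-$n$ estimation singles out the logit link. Our strata are large and their events are rare, and the answer is different: only the lower tail of the inverse link matters, and a whole class of links qualifies.

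We borrow several techniques. Our convex objective is a profiled matching loss \cite{ahw}. Our bias correction is a generalized jackknife, related to panel jackknives \cite{hn,dj} and to simulation--extrapolation \cite{cs}. The lower bounds use priors with matching moments, as in \cite{lns,wy}. Here the two priors must lie on two different curves in the plane, one for each value of the coefficient.

\subsection{Differential Privacy}

\begin{definition}[\cite{dmns}]
Two data sets of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr(\mathcal A(\mathcal D)\in O)\le e^\epsilon\Pr(\mathcal A(\mathcal D')\in O)$ for all neighbors $\mathcal D,\mathcal D'$ and all measurable $O$.
\end{definition}

The \emph{sensitivity} of a statistic is its largest change, in Euclidean norm, between neighbors. We use three standard facts. Adding noise with density proportional to $\exp(-\epsilon\|b\|/\Delta)$ to a statistic of sensitivity $\Delta$ is $\epsilon$-differentially private \cite{cms}. So is choosing $\beta$ from a finite set with probability proportional to $\exp(-\epsilon Q(\beta)/(2\Delta))$, when each $Q(\beta)$ has sensitivity $\Delta$ \cite{mt}. Privacy budgets add under adaptive composition. We state our algorithms in exact arithmetic.

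\subsection{Discrete-time Survival Analysis}

Person $i$ has covariates $x_i\in\R^d$ with $\|x_i\|\le1$, a failure time $T_i\in\{1,\dots,q,\infty\}$ and a censoring time $U_i\in\{1,\dots,q\}$. The two times are independent given $x_i$, and the $n$ persons are i.i.d. The record is $(x_i,t_i,\delta_i)$, where $t_i=\min(T_i,U_i)$ and $\delta_i=1\{T_i\le U_i\}$. The hazard is $h(t\mid x)=\Pr(T=t\mid T\ge t,x)$.

We write $R_t=\{i:t_i\ge t\}$ for the risk set and $Y_{it}=1\{t_i=t,\delta_i=1\}$. Conditionally on the covariates and on $R_t$, the variables $Y_{it}$, $i\in R_t$, are independent Bernoulli with means $h(t\mid x_i)$. We denote this conditional expectation by $\E_t$, and put
\[
m_t=\sum_{i\in R_t}h(t\mid x_i),\qquad V=\{i:t_i=q,\ \delta_i=0\}.
\]
The set $V$ of survivors is contained in every risk set.

\section{Discrete-Time Regression Model}\label{sec:model}

\subsection{Link Functions}

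Let $F=g^{-1}$ be an infinitely differentiable bijection from $\R$ to $(0,1)$ with $F'>0$. Define
\[
M=F/F',\qquad \mu(\lambda)=M(g(\lambda))=\lambda g'(\lambda),\qquad
k(\lambda)=M'(g(\lambda))=\frac{d\log\mu}{d\log\lambda}.
\]

\begin{definition}[Regular link]\label{def:link}
The link is regular with index $\kappa$ if (i) $M$ is nondecreasing, that is, $\log F$ is concave; (ii) every derivative of $M$ is bounded on $(-\infty,0]$; and (iii) $k>0$ near $0$, and $k(y\lambda)/k(\lambda)\to y^\kappa$ as $\lambda\to0$ for each $y>0$.
\end{definition}

All links below are regular. Table~\ref{tab:links} gives examples, for which the conditions can be read from the formula for $M$.

\begin{table}[h]
\centering
\caption{Regular links. For probit, $\mu(\lambda)\sim(2\log(1/\lambda))^{-1/2}$. For log-log, $\mu(\lambda)=1/\log(1/\lambda)$.}\label{tab:links}
\smallskip
\begin{tabular}{lcccc}
\toprule
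Link & $F(u)$ & $M(u)$ & $k(\lambda)\sim$ & $\kappa$\\
\midrule
logit & $(1+e^{-u})^{-1}$ & $1+e^u$ & $\lambda$ & $1$\\
cloglog & $1-\exp(-e^u)$ & $\sum_{j\ge0}e^{ju}/(j+1)!$ & $\lambda/2$ & $1$\\
power logit, $\alpha>0$ & $(1+e^{-u})^{-\alpha}$ & $(1+e^u)/\alpha$ & $\lambda^{1/\alpha}/\alpha$ & $1/\alpha$\\
probit & $\Phi(u)$ & $\int_0^\infty e^{uy-y^2/2}\,dy$ & $1/(2\log(1/\lambda))$ & $0$\\
log-log & $\exp(-e^{-u})$ & $e^u$ & $1/\log(1/\lambda)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Since $M$ has a finite limit at $-\infty$ and $M''$ is bounded there, $k(\lambda)\to0$ as $\lambda\to0$. Hence $\kappa\ge0$, $\mu(\lambda)=\lambda^{o(1)}$ and $\mu(y\lambda)/\mu(\lambda)\to1$. Also, $\mu$ changes by a bounded factor when its argument does, provided the argument stays away from $1$. By the theory of regular variation \cite{bgt}, $k(\lambda)=\lambda^{\kappa+o(1)}$, and the limit in (iii) is uniform on compact subsets of $(0,\infty)$.

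\subsection{Baseline Hazard Effect and Minimax Error}

Fix $d\ge1$, $B>0$, $0<\sigma\le1/d$ and $0<c\le1/10$. These numbers and the link are public.

\begin{definition}\label{def:class}
The class $\Pq$ consists of all distributions that satisfy \eqref{eq:model} for some $\gamma\in[-\infty,\infty)^q$ and $\|\beta^*\|\le B$, with $\operatorname{Cov}(x)\succeq\sigma I$ and, almost surely,
\[
\Pr(T\le q\mid x)\ge c,\qquad \Pr(T>q,\ U=q\mid x)\ge c .
\]
\end{definition}

No relation between $\gamma_t$ and $\gamma_{t+1}$ is assumed, and $\gamma_t=-\infty$ denotes a period with zero hazard. The minimax error is
\[
\Risk=\Risk(n,q,\epsilon)=\inf_{\hat\beta}\ \sup_{\Pq}\ \E\|\hat\beta-\beta^*\|,
\]
where the infimum is over $\epsilon$-differentially private algorithms. Privacy is required on all data sets, whether or not they follow the model.

\begin{thm}[Main theorem]\label{thm:main}
Fix a regular link with index $\kappa$, and numbers $s\in(0,1)$ and $\eta>0$. The following hold for all sufficiently large $n$ and all $\epsilon\ge1/n$, with constants independent of $n$, $q$ and $\epsilon$.
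\begin{enumerate}
\item[(a)] If $q\le n^{1-s}$, then $\Risk\asymp\rho$.
\item[(b)] If $q\ge n^{1+s}$, then $\rho+n^{-\kappa-\eta}\lesssim\Risk\lesssim\rho+n^{-\kappa+\eta}$. The upper bound holds for all $q$.
\item[(c)] If $k(\lambda)=O(\lambda^{1/2})$ as $\lambda\to0$, in particular if $\kappa>1/2$, then $\Risk\asymp\rho$ for all $q$.
\item[(d)] If $\mu(\lambda)(\log(1/\lambda))^p$ has a finite positive limit at $0$ for some $p>0$, and $q\ge n^{1+s}$, then $\Risk\asymp\rho+(\log n)^{-p}$.
\end{enumerate}
The same statements hold without privacy, with $\rho=n^{-1/2}$.
\end{thm}

Part (d) covers probit with $p=1/2$ and log-log with $p=1$. By (b) and (c), the power logit link permits root-$n$ estimation uniformly in $q$ if and only if $\alpha\le2$.

We record two consequences of Definition~\ref{def:class}. Let $h_t^-$ and $h_t^+$ be the minimum and maximum of $h(t\mid x)$ over the support of $x$. They are attained at the extremes of $x'\beta^*$, which do not depend on $t$. Therefore
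\begin{equation}\label{eq:haz}
\sum_th_t^-\ge c,\qquad \sum_th_t^+\le\log(1/c),\qquad h_t^+\le1-c,\qquad \sum_tm_t\le n\log(1/c).
\end{equation}
Next, let $\Ev$ be the event that $|V|\ge cn/2$, that $\sum_i\delta_i\ge c^2n/2$, and that $\sum_{i\in V}(v'x_i-a)^2\ge c\sigma n/2$ for all unit vectors $v$ and all $a\in\R$.

\begin{lem}\label{lem:event}
Under every distribution in $\Pq$, $\Pr(\Ev^c)\le(d+2)\exp(-c^2\sigma n/40)$.
\end{lem}
\begin{proof}
Let $z_i=(1,\operatorname{Cov}(x)^{-1/2}(x_i-\E x))$. Then $\|z_i\|^2\le5/\sigma$ and $\E[z_iz_i'1\{i\in V\}]\succeq cI$. By the matrix Chernoff bound \cite{tropp}, $\sum_{i\in V}z_iz_i'\succeq(cn/2)I$ except with probability $(d+1)e^{-c\sigma n/40}$. This gives the first and third properties. Since $\Pr(\delta_i=1)\ge c^2$, the second fails with probability at most $e^{-c^2n/8}$.
\end{proof}

\subsection{Estimating Functions}

We eliminate $\gamma_t$ by matching the fitted number of events in period $t$ to a given count. For a set $R$ of records and $0<m<|R|$, let $\gamma$ be the unique solution of $\sum_{i\in R}F(\gamma+x_i'\beta)=m$. Put
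\[
\lambda=m/|R|,\qquad u_i=\gamma+x_i'\beta,\qquad p_i=F(u_i),\qquad G_R(m,\beta)=\sum_{i\in R}p_ix_i .
\]
We extend the definition by taking all $p_i=0$ if $m=0$, and all $p_i=1$ if $m\ge|R|$. Thus $\|G_R\|\le m$. Writing $G_t=G_{R_t}$, we have
\begin{equation}\label{eq:mean}
\E_t\sum_iY_{it}x_i=G_t(m_t,\beta^*).
\end{equation}
For $0<m<|R|$, let $f_i=F'(u_i)$ and $\bar x=\sum f_ix_i/\sum f_i$. Implicit differentiation gives
\begin{equation}\label{eq:der}
\partial_mG_R=\bar x,\qquad \partial_\beta G_R=\sum_{i\in R}f_i(x_i-\bar x)(x_i-\bar x)'\succeq0 .
\end{equation}
In particular, $G_R$ is $1$-Lipschitz in $m$ on $[0,\infty)$. Since $g(\lambda)$ lies between the smallest and the largest $u_i$, we also have $|u_i-g(\lambda)|\le2\|\beta\|$.

\begin{lem}\label{lem:reg}
Let $A>0$, $0<\lambda\le1-c/2$ and $\|\beta\|\le\min\{B,A\mu(\lambda)\}$. The following hold with constants depending only on the link, $A$, $B$, $c$ and $j$.
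\begin{enumerate}
\item[(i)] If $|u-g(\lambda)|\le2\|\beta\|$, then $M(u)\asymp\mu(\lambda)$ and $F(u)\asymp\lambda$.
\item[(ii)] $\|\partial_m^jG_R\|\le Cm^{1-j}$ for $j\ge0$.
\item[(iii)] $\partial_\beta G_R\preceq C\frac{m}{\mu(\lambda)}I$. On $\Ev$, if $R\supseteq V$, then also $\partial_\beta G_R\succeq\frac{\sigma m}{C\mu(\lambda)}I$.
\end{enumerate}
\end{lem}
\begin{proof}
All values of $u$ in (i) lie in a fixed half-line $(-\infty,u_0]$, on which $M$ and its derivatives are bounded. Hence $M(u)\le\mu(\lambda)+C\|\beta\|\le C\mu(\lambda)$. If $M'\le1/(4A)$ on $(-\infty,g(\lambda)]$, then $M(u)\ge\mu(\lambda)/2$. Otherwise $u$ and $g(\lambda)$ lie in a fixed compact interval. In both cases $M(u)\asymp\mu(\lambda)$. Integrating $(\log F)'=1/M$ completes (i).

For (ii), replace $\gamma$ by $\gamma+\mu(\lambda)z$, holding the numbers $\lambda$ and $m$ fixed. At $z=0$, the functions $M(u_i+\mu(\lambda)z)/\mu(\lambda)$ are of order one and have bounded derivatives of every order. Their reciprocals are $\partial_z\log p_i$. Thus $|\partial_z^jp_i|\le Cp_i$ and $\partial_z\sum p_i\ge m/C$. So $\sum p_i/m$ and $\sum p_ix_i/m$ have bounded derivatives in $z$, and the first derivative of the former is bounded below. Inverting the former and applying the chain rule gives (ii).

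By (i), $f_i=p_i/M(u_i)\asymp\lambda/\mu(\lambda)$. Now (iii) follows from \eqref{eq:der}, the definition of $\Ev$, and $\lambda n\ge m$.
\end{proof}

Both algorithms use statistics of the following form. Give person $i$ an independent uniform mark $\xi_i\in[0,1]$. For an integer $r\ge1$, define the thinned and rescaled sums
\[
D_t^r=r\sum_iY_{it}1\{\xi_i\le1/r\},\qquad S_t^r=r\sum_iY_{it}1\{\xi_i\le1/r\}\,x_i .
\]
The risk sets are not thinned. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty]$. For a weight function $w\ge0$, define
\begin{equation}\label{eq:H}
\phi_t(m,S)=w(m)\big(G_t(m,\beta)-S\big),\qquad
H_{r,w}(\beta)=\chi\Big(\frac{2|V|}{cn}\Big)\sum_{t=1}^q\phi_t(D_t^r,S_t^r).
\end{equation}
At most $n$ terms of this sum are nonzero. Finally, put $\bmu(m)=\mu\big(m/(2(n+m))\big)$. This function is bounded and nondecreasing, and $\bmu(m)\le\mu(m/|R|)$ for $0<m<|R|\le n$. The two sides have the same order when $|R|\ge cn/2$ and $m/|R|\le1-c/2$.

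\begin{lem}\label{lem:sens}
Suppose that, for all $m>0$, $w(m)+m|w'(m)|\le C_w$, and $w(m)=0$ unless $\|\beta\|\le2A\bmu(m)$. On any data set, replacing one record and its mark changes $H_{r,w}(\beta)$ by at most a constant depending only on $r$, $c$, $A$ and $C_w$.
\end{lem}
\begin{proof}
Since $\sum_tD_t^r\le rn$, the sum in \eqref{eq:H} has norm at most $Cn$. The factor $\chi$ changes by at most $C/n$. It remains to bound the change in the sum when this factor is nonzero for at least one of the two data sets. In that case, every risk set containing the changed person $j$, in either data set, has size at least $cn/4$. We show that deleting $j$ from either data set changes the sum by $O(1)$.

First delete the event of $j$, if any, from $(D_t^r,S_t^r)$. This affects one period. The change is $O(1)$, because $\phi_t$ is Lipschitz with a bounded constant on the convex cone $\{\|S\|\le m\}$.

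Next delete $j$ from the risk sets. The identity $G_R(m,\beta)=p_jx_j+G_{R\setminus j}(m-p_j,\beta)$ gives $\|G_R(m,\beta)-G_{R\setminus j}(m,\beta)\|\le2p_j$. If $w(m)\ne0$ and $0<\lambda<1$, concavity of $\log F$ gives
\[
p_j\le\lambda\exp\big(2\|\beta\|/\mu(\lambda)\big)\le e^{4A}\lambda .
\]
The bound $p_j\le e^{4A}\lambda$ is immediate if $\lambda=0$ or $\lambda\ge1$. The total change is therefore at most $C\sum_tD_t^r/(cn/4)=O(1)$.
\end{proof}

If a vector statistic $H$ of $n$ independent marked records has sensitivity $\Delta$ in this sense, the Efron--Stein and bounded differences inequalities \cite{blm} give
\begin{equation}\label{eq:conc}
\E\|H-\E H\|\le\Delta\sqrt n,\qquad
\Pr\big(\|H-\E H\|\ge\Delta\sqrt n+y\big)\le e^{-2y^2/(n\Delta^2)}\quad(y\ge0).
\end{equation}

\section{Perturbation Approach}\label{sec:pert}

In this section $q$ is arbitrary, and we assume that
\begin{equation}\label{eq:k0}
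k(\lambda)=O(\lambda^{\kappa_0})\ \text{ as }\lambda\to0,\qquad\text{for some }\kappa_0\in(0,1].
\end{equation}
Constants depend only on the link, $\kappa_0$, $B$ and $c$. By \eqref{eq:k0}, $k(\lambda)/\lambda$ is integrable at zero, so $\mu(0+)>0$. Lemmas~\ref{lem:reg} and~\ref{lem:sens} therefore apply to every $\|\beta\|\le B$, with $A=B/\mu(0+)$ and $w\equiv1$.

\subsection{Proposed Algorithm}

Write $D_t=D_t^1$ and $S_t=S_t^1$, and let $\Psi$ be an antiderivative of $F$. Define
\[
L(\beta)=\chi\Big(\frac{2|V|}{cn}\Big)\sum_{t:D_t>0}\ \min_{\gamma\in\R}\Big\{\sum_{i\in R_t}\Psi(\gamma+x_i'\beta)-D_t\gamma-S_t'\beta\Big\},
\]
with $L=0$ when the first factor vanishes. Otherwise $V$ is nonempty, so $D_t<|R_t|$ and the minima exist. The function $L$ is convex, and $\nabla L=H_{1,1}$.

Let $\Delta$ be the sensitivity bound for $\nabla L$ from Lemma~\ref{lem:sens}. On $\Ev$ we have $D_t/|R_t|\le1-c/2$ and $\sum_tD_t\ge c^2n/2$. By Lemma~\ref{lem:reg}(iii), there is a public number $\Lambda=\sigma n/C$ such that, on $\Ev$, $L$ is $3\Lambda$-strongly convex on the ball $\{\|\beta\|\le B\}$.

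Algorithm~\ref{alg:pert} repeats output perturbation \cite{cms,nh}, centering the regularizer at the previous output as in iterative localization \cite{fkt}. The repetition makes the regularization bias negligible.

\begin{algorithm}[h]
\caption{Iterated Output Perturbation}\label{alg:pert}
\begin{algorithmic}[1]
\REQUIRE Data set of size $n\ge2$, privacy budget $\epsilon$
\STATE $K\gets\lceil\log_2n\rceil$, $\beta_0\gets0$
\FOR{$j=1$ to $K$}
\STATE $\tilde\beta_j\gets\arg\min_{\|\beta\|\le B}\ L(\beta)+\frac\Lambda2\|\beta-\beta_{j-1}\|^2$
\STATE Draw $b_j$ with density proportional to $\exp(-\epsilon_j\Lambda\|b\|/\Delta)$, where $\epsilon_j=2^{j-K-1}\epsilon$
\STATE $\beta_j\gets\tilde\beta_j+b_j$
\ENDFOR
\STATE Output the projection $\hat\beta$ of $\beta_K$ onto $\{\|\beta\|\le B\}$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee}

We use a standard stability fact. If two $a$-strongly convex functions on a closed convex set have gradients that differ by at most $b$, then their minimizers differ by at most $b/a$. This follows by adding the two first-order optimality conditions.

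\begin{thm}
Algorithm~\ref{alg:pert} is $\epsilon$-differentially private.
\end{thm}
\begin{proof}
The objective at Line 3 is $\Lambda$-strongly convex on every data set. Given $\beta_{j-1}$, its minimizer has sensitivity at most $\Delta/\Lambda$. So round $j$ is $\epsilon_j$-differentially private, and $\sum_j\epsilon_j\le\epsilon$.
\end{proof}

\subsection{Accuracy Guarantee}

The next lemma shows that the bias of a period is proportional to its expected number of events. This is why the biases can be summed over any number of periods.

\begin{lem}\label{lem:bias1}
If $|R_t|\ge cn/2$, then $\|\E_t[G_t(D_t,\beta^*)-S_t]\|\le Cn^{-\kappa_0}m_t$.
\end{lem}
\begin{proof}
We may assume $m_t>0$. Write $G(m)=G_t(m,\beta^*)$ and $\ell=(\log F')'=(1-M')/M$. Suppose first that $\lambda=m/|R_t|\le1-c/2$. On the interval $|u-g(\lambda)|\le2\|\beta^*\|$, Lemma~\ref{lem:reg}(i) and \eqref{eq:k0} give $M\asymp1$ and $0\le M'\le C\lambda^{\kappa_0}$. Thus $\ell$ varies by at most $C\lambda^{\kappa_0}$ there. Since
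\[
\partial_\gamma\bar x=\frac{\sum_if_i(x_i-\bar x)\ell(u_i)}{\sum_if_i},\qquad
\sum_if_i(x_i-\bar x)=0,\qquad \partial_\gamma m=\sum_if_i\asymp m,
\]
we obtain $\|G''(m)\|\le Cn^{-\kappa_0}m^{\kappa_0-1}$. Integration gives
\[
\|G'(m)-G'(m_t)\|\le Cn^{-\kappa_0}|m-m_t|^{\kappa_0}.
\]
This also holds for $1-c/2<\lambda<1$, because then $m-m_t\ge c^2n/4$, while $\|G'\|\le1$. By \eqref{eq:mean} and $\E_tD_t=m_t$, the bias is at most $Cn^{-\kappa_0}\E_t|D_t-m_t|^{1+\kappa_0}$. Finally,
\[
\E_t|D_t-m_t|^{1+\kappa_0}\le\E_t|D_t-m_t|+\E_t(D_t-m_t)^2\le3m_t .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:pert}
Under \eqref{eq:k0}, for every $q$ and every distribution in $\Pq$, Algorithm~\ref{alg:pert} satisfies
\[
\E\|\hat\beta-\beta^*\|\le\frac C\sigma\Big(\frac1{\sqrt n}+\frac d{n\epsilon}+n^{-\kappa_0}\Big).
\]
\end{thm}
\begin{proof}
The error is at most $2B$, so we may assume $\sigma\sqrt n\ge1$. Then $d\le\sqrt n$, and Lemma~\ref{lem:event} gives $\Pr(\Ev^c)\le Cn^{-1/2}$.

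A risk set smaller than $cn/2$, or a factor $\chi\ne1$, occurs only on $\Ev^c$. The conditional bias of any period is at most $2m_t$. Thus Lemma~\ref{lem:bias1} and \eqref{eq:haz} give $\|\E\nabla L(\beta^*)\|\le Cn^{1-\kappa_0}+Cn\Pr(\Ev^c)$. By \eqref{eq:conc},
\[
\E\|\nabla L(\beta^*)\|\le C(n^{1-\kappa_0}+\sqrt n).
\]
Now fix a data set in $\Ev$, and let $\check\beta$ minimize $L$ on the ball. Strong convexity gives $\|\check\beta-\beta^*\|\le\|\nabla L(\beta^*)\|/(3\Lambda)$. The map $\beta_{j-1}\mapsto\tilde\beta_j$ fixes $\check\beta$, and it is $1/4$-Lipschitz by the stability fact. Since $\E\|b_j\|=d\Delta/(\Lambda\epsilon_j)$, averaging over the noise gives
\[
\E\|\beta_K-\check\beta\|\le4^{-K}B+\sum_{j=1}^K4^{j-K}\frac{d\Delta}{\Lambda\epsilon_j}\le\frac B{n^2}+\frac{4d\Delta}{\Lambda\epsilon}.
\]
The final projection does not increase the distance to $\beta^*$. Adding these bounds and $2B\Pr(\Ev^c)$ proves the theorem.
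\end{proof}

\section{Sampling Approach}\label{sec:samp}

We now allow every regular link. Fix $s\in(0,1)$. From here on, constants may also depend on $d$, $\sigma$ and $s$. We may assume that $n$ exceeds a constant, since the error is at most $2B$.

There are two new obstacles. A bias of order one per period is too large when $q\gg\sqrt n$. Moreover, if $\mu(0+)=0$, as for probit, fitted hazard ratios are unbounded and Lemma~\ref{lem:sens} no longer applies with $w\equiv1$. We discard periods with few events or large fitted ratios, and correct the remaining periods to high order. The following lemma will show that enough information is left.

Call a period \emph{balanced} if $0<h_t^+\le C_0h_t^-$, where $C_0=2\log(1/c)/c$.

\begin{lem}\label{lem:bal}
There is a public constant $A$ such that, on $\Ev$, every balanced period satisfies $\|\beta^*\|\le A\bmu(m_t)/2$. Moreover, on $\Ev$, the sum of $m_t$ over balanced periods is at least $c^2n/4$.
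\end{lem}
\begin{proof}
By \eqref{eq:haz}, the other periods contribute at most $c/2$ to $\sum_th_t^-$. Since $m_t\ge cnh_t^-/2$, the second claim follows. The range of $x'\beta^*$ has length at least $\sqrt\sigma\|\beta^*\|$. Integrating $(\log F)'=1/M$ therefore gives, in a balanced period,
\[
\log C_0\ge\log(h_t^+/h_t^-)\ge\sqrt\sigma\,\|\beta^*\|/\mu(h_t^+).
\]
Also $m_t/n\ge ch_t^+/(2C_0)$ and $h_t^+\le1-c$, so $\mu(h_t^+)\le C\bmu(m_t)$.
\end{proof}

\subsection{Proposed Algorithm}

Let $N=n^{s/2}$, and fix an even integer $J\ge2/s$. Define $w_\beta(0)=0$ and
\[
w_\beta(m)=\bmu(m)\,\chi\Big(\frac mN\Big)\,\chi\Big(\frac{A\bmu(m)}{\|\beta\|}\Big),\qquad
H(\beta)=\sum_{r=1}^Ja_rH_{r,w_\beta}(\beta),\qquad a_r=(-1)^{r-1}\binom Jr .
\]
The last factor of $w_\beta$ is $1$ when $\beta=0$. The coefficients satisfy
\begin{equation}\label{eq:extra}
\sum_{r=1}^Ja_rP(r)=P(0)\qquad\text{for every polynomial $P$ of degree less than $J$.}
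\end{equation}

Algorithm~\ref{alg:samp} favors candidates at which $H$ is small, as does the gradient mechanism of \cite{ra}. A candidate of large norm could make $H$ small merely by discarding all periods. The penalty $\tau n\|\beta\|$ prevents this, where $\tau$ is the public constant of Lemma~\ref{lem:signal}. The grid has $O(n^{d/2})$ points, so the distribution can be sampled by enumeration.

\begin{algorithm}[h]
\caption{Jackknifed Sampling}\label{alg:samp}
\begin{algorithmic}[1]
\REQUIRE Data set of size $n$, privacy budget $\epsilon$, parameter $s$
\STATE Draw the marks $\xi_1,\dots,\xi_n$
\STATE $\mathcal B\gets\{\beta\in(\rho\mathbb Z)^d:\|\beta\|\le B\}$
\STATE Compute $Q(\beta)=\|H(\beta)\|+\tau n\|\beta\|$ for each $\beta\in\mathcal B$
\STATE Output $\hat\beta\in\mathcal B$ with probability proportional to $\exp(-\epsilon Q(\hat\beta)/(2\Delta))$, with $\Delta$ from Theorem~\ref{thm:priv2}
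\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee}

\begin{thm}\label{thm:priv2}
There is a public constant $\Delta$ that bounds the sensitivity of $H(\beta)$ for all $n$, $q$ and $\beta$. With this constant, Algorithm~\ref{alg:samp} is $\epsilon$-differentially private.
\end{thm}
\begin{proof}
With $u=g(\lambda)$, we have $\lambda\,d/d\lambda=M(u)\,d/du$. Hence all derivatives of $\log\mu$ with respect to $\log\lambda$, of order at least one, are bounded on $(0,1/2]$. The same holds for $\log\bmu$ with respect to $\log m$. Since $\chi\circ\exp$ has bounded derivatives,
\begin{equation}\label{eq:w}
|w_\beta^{(j)}(m)|\le C_jm^{-j}\qquad(j\ge0),
\end{equation}
uniformly in $n$ and $\beta$. Also $w_\beta(m)=0$ unless $\|\beta\|\le2A\bmu(m)$. Lemma~\ref{lem:sens} now gives $\Delta$. The algorithm is therefore private for each fixed choice of marks, and hence after averaging over them.
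\end{proof}

\subsection{Accuracy Guarantee}

Thinning at level $r$ multiplies the variance of the event count by roughly $r$. The combination \eqref{eq:extra} extrapolates to $r=0$, where almost no variance remains. In the next lemma, $\phi_t$ is defined with the weight $w_\beta$.

\begin{lem}\label{lem:jack}
Let $z_t=(m_t,G_t(m_t,\beta^*))$. For every $t$ and every $\|\beta\|\le B$,
\[
\Big\|\sum_{r=1}^Ja_r\E_t\phi_t(D_t^r,S_t^r)-\phi_t(z_t)\Big\|\le C\big(h_t^++m_tN^{-J/2}\big).
\]
\end{lem}
\begin{proof}
Write $m=m_t$, $m_*=\max(m,N)$ and $W_r=(D_t^r,S_t^r)-z_t$. Under $\E_t$, the vector $W_r$ is a sum of bounded, centered, independent vectors with total variance $O(m)$. Rosenthal's inequality \cite{blm} gives $\E_t\|W_r\|^J\le C(m+m^{J/2})$. Let $P$ be the Taylor polynomial of $\phi_t$ at $z_t$ of degree $J-1$. We claim that
\begin{equation}\label{eq:taylor}
\|\phi_t(z_t+W_r)-P(W_r)\|\le Cm_*^{1-J}\|W_r\|^J .
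\end{equation}

\textbf{Case 1:} $m<N/4$. Then $P=0$. The left side vanishes unless $\|W_r\|\ge N/4$, and in that event it is at most $C\|W_r\|$. This gives \eqref{eq:taylor}.

\textbf{Case 2:} $m\ge N/4$. Consider points $(\tilde m,\tilde S)$ with $\|\tilde S\|\le\tilde m$ and $|\tilde m-m|\le cm/2$. They satisfy $\tilde m/|R_t|\le1-c/2$. On the support of $w_\beta$, Lemma~\ref{lem:reg}(ii) applies with $2A$ in place of $A$. Together with \eqref{eq:w}, it bounds all derivatives of $\phi_t$ of order $j\le J$ at these points by $Cm^{1-j}$. Taylor's theorem gives \eqref{eq:taylor} when $\|W_r\|\le cm/2$. When $\|W_r\|>cm/2$, the value $\|\phi_t(z_t+W_r)\|\le C(m+\|W_r\|)$ and each term of $P(W_r)$ are separately at most $Cm^{1-J}\|W_r\|^J$. This proves the claim.

The expected remainder is thus at most $Cm_*^{1-J}(m+m^{J/2})\le CmN^{-J/2}$.

It remains to treat $P$ in Case 2. The constant term is reproduced because $\sum_r a_r=1$, and the linear term has mean zero. If person $i$ has hazard $h_i$, then $rY_{it}1\{\xi_i\le1/r\}$ has $j$th moment $h_ir^{j-1}$. Its $j$th cumulant is therefore a polynomial in $r$ of degree at most $j-1$, whose value at $r=0$ is $(-1)^{j-1}(j-1)!\,h_i^j$. By independence, a joint cumulant of order $j\ge2$ of coordinates of $W_r$ is a polynomial of degree at most $j-1$, whose value at zero has size at most $C\sum_ih_i^2\le Cmh_t^+$.

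A moment of $W_r$ of order $j$, with $2\le j<J$, is a sum of products of between $1$ and $j/2$ such cumulants. It is a polynomial in $r$ of degree less than $J$. Since $m\ge1/4$, its value at zero has size at most $Ch_t^+m^{j-1}$. The corresponding Taylor coefficient is $O(m^{1-j})$. By \eqref{eq:extra}, these terms contribute $O(h_t^+)$ in total.
\end{proof}

The quantity that $H(\beta)$ estimates is
\[
\Gamma(\beta)=\sum_t\phi_t(z_t)=\sum_tw_\beta(m_t)\big(G_t(m_t,\beta)-G_t(m_t,\beta^*)\big).
\]

\begin{lem}\label{lem:signal}
There is a public constant $\tau>0$ such that the following hold on $\Ev$ for all $\|\beta\|\le B$.
\begin{enumerate}
\item[(i)] $\|\Gamma(\beta)\|\le Cn\|\beta-\beta^*\|$.
\item[(ii)] If $\|\beta\|\le2\|\beta^*\|$ and
\begin{equation}\label{eq:cond}
q\le n^{1-s}\quad\text{or}\quad\|\beta^*\|>A\bmu(N)/2,
\end{equation}
then $(\beta-\beta^*)'\Gamma(\beta)\ge4\tau n\|\beta-\beta^*\|^2$.
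\end{enumerate}
\end{lem}
\begin{proof}
Consider a period with nonzero weight. If $\|\beta-\beta^*\|\ge\bmu(m_t)$, its term has norm at most $2m_t\bmu(m_t)\le2m_t\|\beta-\beta^*\|$. Otherwise every point between $\beta$ and $\beta^*$ has norm at most $(2A+1)\bmu(m_t)$, and Lemma~\ref{lem:reg}(iii) bounds the term by $Cm_t\|\beta-\beta^*\|$. Summing with \eqref{eq:haz} proves (i).

By \eqref{eq:der}, every period contributes a nonnegative amount to $(\beta-\beta^*)'\Gamma(\beta)$. In a balanced period with $m_t\ge N$, Lemma~\ref{lem:bal} shows that $\beta$ and $\beta^*$ have norm at most $A\bmu(m_t)$. Hence $w_\beta(m_t)=\bmu(m_t)\asymp\mu(m_t/|R_t|)$, and Lemma~\ref{lem:reg}(iii) gives a contribution of at least $m_t\|\beta-\beta^*\|^2/C$.

It suffices to show that the sum of $m_t$ over these periods is at least $c^2n/8$. If $q\le n^{1-s}$, the periods with $m_t<N$ contribute at most $qN\le n^{1-s/2}=o(n)$. If $\|\beta^*\|>A\bmu(N)/2$, every balanced period has $\bmu(m_t)>\bmu(N)$, and so $m_t>N$. In both cases Lemma~\ref{lem:bal} completes the proof.
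\end{proof}

\begin{thm}\label{thm:samp}
For every regular link and every distribution in $\Pq$, Algorithm~\ref{alg:samp} satisfies
\[
\E\|\hat\beta-\beta^*\|\le C\rho+C\mu(n^{-1/2})\,1\{q>n^{1-s}\}.
\]
\end{thm}
\begin{proof}
Put $\bar H(\beta)=\E[1_\Ev\Gamma(\beta)]$ and $\bar Q(\beta)=\|\bar H(\beta)\|+\tau n\|\beta\|$. Sum Lemma~\ref{lem:jack} over $t$, using \eqref{eq:haz} and $N^{-J/2}\le n^{-1/2}$. The leading factor $\chi$ in \eqref{eq:H} and the indicator $1_\Ev$ change the expectations by at most $Cn\Pr(\Ev^c)=O(1)$. Thus $\|\E H(\beta)-\bar H(\beta)\|\le C\sqrt n$, and \eqref{eq:conc} gives
\begin{equation}\label{eq:dev}
\Pr\big(|Q(\beta)-\bar Q(\beta)|\ge C\sqrt n+y\big)\le e^{-2y^2/(n\Delta^2)}.
\end{equation}

Call $\beta$ \emph{exceptional} if \eqref{eq:cond} fails and $\|\beta\|\le2\|\beta^*\|$. Exceptional points exist only when $q>n^{1-s}$, and they satisfy $\|\beta-\beta^*\|\le3\|\beta^*\|\le C\mu(n^{-1/2})$. Every other $\beta$ satisfies
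\begin{equation}\label{eq:growth}
\bar Q(\beta)\ge\tau n\|\beta^*\|+\tau n\|\beta-\beta^*\|/3 .
\end{equation}
Indeed, if $\|\beta\|>2\|\beta^*\|$, then $\|\beta\|-\|\beta^*\|\ge\|\beta-\beta^*\|/3$. Otherwise Lemma~\ref{lem:signal}(ii) and $\Pr(\Ev)\ge1/2$ give $\|\bar H(\beta)\|\ge2\tau n\|\beta-\beta^*\|$, and \eqref{eq:growth} follows from the triangle inequality.

Round each coordinate of $\beta^*$ toward zero to obtain $\beta^\circ\in\mathcal B$. By Lemma~\ref{lem:signal}(i), $\bar Q(\beta^\circ)\le\tau n\|\beta^*\|+Cn\rho$. Let $\beta\in\mathcal B$ be non-exceptional, with $a=\|\beta-\beta^*\|\ge C_1\rho$ for a large constant $C_1$. By \eqref{eq:dev} and \eqref{eq:growth}, $Q(\beta)-Q(\beta^\circ)\ge\tau na/8$ except with probability $2e^{-na^2/C}$. Therefore
\[
\Pr(\hat\beta=\beta)\le2e^{-na^2/C}+e^{-\epsilon na/C}\le3e^{-a/(C\rho)}.
\]
For each integer $j$, at most $(2j+1)^d$ grid points lie within distance $j\rho$ of $\beta^*$. Summing $a\Pr(\hat\beta=\beta)$ over the non-exceptional points thus gives $O(\rho)$.
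\end{proof}

\section{Lower Bounds}\label{sec:low}

In this section $U=q$ almost surely. Unless stated otherwise, $x$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\beta^*=(\sqrt d\,b/2,0,\dots,0)'$ for a scalar $b\ge0$. The population then consists of two groups, whose linear predictors differ by $b$.

\begin{lem}\label{lem:par}
For every $q$ and $\epsilon\ge1/n$, $\Risk\gtrsim\rho$. Without privacy, the minimax error is $\gtrsim n^{-1/2}$.
\end{lem}
\begin{proof}
Take $\gamma_1=g(1/2)$ and $\gamma_t=-\infty$ for $t>1$, and compare $b=0$ with a small $b>0$. Both distributions belong to $\Pq$. For one record, their Kullback--Leibler divergence is $O(b^2)$ and their total variation distance is $O(b)$. The two samples therefore have total variation distance $O(b\sqrt n)$. They can also be coupled to differ in $O(nb)$ records on average. Changing one record moves the output law of a private algorithm by at most $\epsilon$ in total variation, so the output laws have distance $O(\epsilon nb)$. Taking $b$ to be a small multiple of $\max\{n^{-1/2},(n\epsilon)^{-1}\}$ makes one of these bounds at most $1/2$. Le Cam's two-point argument completes the proof.
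\end{proof}

\subsection{Matching the Patterns of Ties}

The remaining bounds hold for all estimators, private or not. We draw the baseline at random. Given a measure $\nu$ on $\R$ of total mass at most $q$, let $\gamma_1,\dots,\gamma_q$ be independent with law $\nu/q$, the missing mass being placed at $-\infty$. For a coefficient $\beta$, define
\[
I_a(x_1,\dots,x_a)=\int\prod_{i=1}^aF(\gamma+x_i'\beta)\,\nu(d\gamma).
\]
These integrals govern how often $a$ given persons fail in the same period.

\begin{lem}\label{lem:match}
Fix $\eta>0$, $K=\lfloor1/\eta\rfloor+1$, and any covariate distribution allowed in $\Pq$. Let $(\beta,\nu)$ and $(\tilde\beta,\tilde\nu)$ depend on $n$, with coefficients of norm at most $B$ and measures of mass at most $q$. Suppose that, uniformly over the support of the covariates:
\begin{enumerate}
\item[(i)] for both pairs, all hazards are $O(n^{-1-\eta})$ and $1/2\le I_1\le2$;
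\item[(ii)] $I_a-\tilde I_a=o(n^{-a})$ for $a=1,\dots,K$.
\end{enumerate}
Then, for large $n$, every estimator has expected error at least $\|\beta-\tilde\beta\|/8$ under some member of $\Pq$ with this covariate distribution.
\end{lem}
\begin{proof}
Condition on the covariates and on the history before period $t$. These are independent of $\gamma_t$. By inclusion--exclusion, the set of failures in period $t$ equals $E$ with probability
\[
\sum_{E\subseteq E'\subseteq R_t}(-1)^{|E'\setminus E|}\ \E\prod_{i\in E'}F(\gamma_t+x_i'\beta).
\]
The expectation equals $1$ for $E'=\emptyset$, and $I_{|E'|}/q$ otherwise. Each $E'$ occurs for $2^{|E'|}$ sets $E$. Coupling the two mixtures one period at a time bounds their total variation distance by
\[
\sum_{a\ge1}\frac{(2n)^a}{a!}\sup|I_a-\tilde I_a| .
\]
The terms with $a\le K$ tend to zero by (ii). By (i), $I_a$ and $\tilde I_a$ are at most $2(Cn^{-1-\eta})^{a-1}$, so the other terms sum to $O(n^{1-\eta K})=o(1)$.

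For fixed $x$, the random sum $\sum_th(t\mid x)$ has mean $I_1(x)\in[1/2,2]$ and variance $O(n^{-1-\eta})$. Apply this at the two extremes of $x'\beta$. With probability $1-o(1)$, all survival probabilities $\Pr(T>q\mid x)$ then lie in $[e^{-2}-o(1),\,e^{-1/2}+o(1)]$. Since $c\le1/10$, the random model belongs to $\Pq$ with probability $1-o(1)$. The same holds for the second pair.

Under one of the two mixtures, an estimator has error at least $\|\beta-\tilde\beta\|/2$ with probability at least $1/2-o(1)$. It therefore does so with probability at least $1/4$ under some member of $\Pq$.
\end{proof}

For the two-group design, we parametrize a period by its smaller hazard $\lambda$, and regard $\nu$ as a measure on $\lambda$. The larger hazard is $\lambda\Theta_b(\lambda)=F(g(\lambda)+b)$. The values of $I_a$ are then
\begin{equation}\label{eq:Iaj}
I_{a,j}=\int\lambda^a\,\Theta_b(\lambda)^j\,\nu(d\lambda),\qquad 0\le j\le a .
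\end{equation}
The hazard ratio $\Theta=\Theta_b(\lambda)$ satisfies
\begin{equation}\label{eq:theta}
b=\int_\lambda^{\lambda\Theta}\mu(z)\frac{dz}z,\qquad
\frac{\partial\log\Theta}{\partial b}=\frac1{\mu(\lambda\Theta)},\qquad
\frac{\partial\log\Theta}{\partial\log\lambda}=\exp\Big(-\int_\lambda^{\lambda\Theta}k(z)\frac{dz}z\Big)-1,
\end{equation}
where the last two identities follow by differentiating the first. The first also gives $\log\Theta\le b/\mu(\lambda)$. Since $\mu$ is slowly varying, it follows that
\begin{equation}\label{eq:lim}
\lambda\to0\ \text{ and }\ b/\mu(\lambda)\to\theta\quad\Longrightarrow\quad\Theta_b(\lambda)\to e^\theta .
\end{equation}

\subsection{General Links}

\begin{thm}\label{thm:low1}
Let $0<\eta<s$, $q\ge n^{1+s}$ and $\lambda_0=n^{-1-\eta}$. For large $n$, every estimator has worst-case expected error over $\Pq$ at least
\[
k(\lambda_0)\mu(\lambda_0)/C=n^{-\kappa(1+\eta)+o(1)} .
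\]
\end{thm}
\begin{proof}
Write $k_0=k(\lambda_0)$ and $\mu_0=\mu(\lambda_0)$. Fix $\theta\in(0,1/2]$ with $\theta\sqrt d\,\mu(1/2)\le B$. We compare
\[
b=\theta\mu_0\qquad\text{and}\qquad\tilde b=b-\zeta k_0\mu_0,
\]
where the constant $\zeta>0$ is chosen below. Put $\Theta_0=\Theta_b(\lambda_0)$. For $y\in[1,2]$, define $Z_n$ and $\tilde Z_n$ by
\[
\Theta_b(\lambda_0y)=\Theta_0-k_0Z_n(y),\qquad \Theta_{\tilde b}(\lambda_0y)=\Theta_0-k_0\tilde Z_n(y).
\]
By \eqref{eq:lim}, the hazard ratios tend to $e^\theta$, uniformly in $y$ and over coefficients between $\tilde b$ and $b$. By \eqref{eq:theta} and the regular variation of $k$, we have $yZ_n'(y)\to c_\theta y^\kappa$ uniformly, where $c_\theta=e^\theta\int_1^{e^\theta}z^{\kappa-1}dz>0$. Using also the second identity in \eqref{eq:theta}, we obtain
\[
Z_n(y)\to Z(y):=c_\theta\int_1^yz^{\kappa-1}dz,\qquad \tilde Z_n(y)\to Z(y)+\zeta e^\theta .
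\]

Let $K$ be as in Lemma~\ref{lem:match}, and let $\mathcal I=\{(a,i):1\le a\le K,\ 0\le i\le a,\ i\kappa<1\}$. The functions $y^aZ(y)^i$, $(a,i)\in\mathcal I$, are linearly independent on $[1,2]$. For $\kappa=0$, they are multiples of $y^a(\log y)^i$. For $\kappa>0$, they are an invertible triangular transform of the powers $y^{a+i\kappa}$, whose exponents are distinct because $0\le i\kappa<1$. Hence there are points $y_1,\dots,y_{|\mathcal I|}\in[1,2]$ for which the square matrix
\[
X(\zeta)=\Big(y_l^a\,\big(Z(y_l)+\zeta e^\theta\big)^i\Big)_{(a,i),\,l}
\]
is invertible at $\zeta=0$. Choose a positive vector $\pi$ with $\sum_l\pi_ly_l=1$. Fix $\zeta>0$ so small that $X(\zeta)$ is invertible and $X(\zeta)^{-1}X(0)\pi$ is positive. By continuity, for large $n$ there is a bounded positive vector $\tilde\pi$ with
\begin{equation}\label{eq:solve}
\sum_l\tilde\pi_l\,y_l^a\tilde Z_n(y_l)^i=\sum_l\pi_l\,y_l^aZ_n(y_l)^i\qquad\text{for all }(a,i)\in\mathcal I .
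\end{equation}

Let $\nu$ and $\tilde\nu$ put masses $\pi_l/\lambda_0$ and $\tilde\pi_l/\lambda_0$ at $\lambda_0y_l$. Their total masses are $O(n^{1+\eta})$, which is less than $q$ for large $n$. For both measures, $I_{1,0}=1$ and $I_{1,1}\to e^\theta<2$. So condition (i) of Lemma~\ref{lem:match} holds.

Expand $(\Theta_0-k_0Z_n)^j$ and $(\Theta_0-k_0\tilde Z_n)^j$ in \eqref{eq:Iaj}. The terms of degree $i$ with $i\kappa<1$ agree by \eqref{eq:solve}. If $\kappa=0$, there are no other terms. If $\kappa>0$, each other term has a factor $k_0^i\le k_0^{1/\kappa}=\lambda_0^{1+o(1)}$. Thus $|I_{a,j}-\tilde I_{a,j}|\le\lambda_0^{a+o(1)}=o(n^{-a})$, which is condition (ii). The theorem follows from Lemma~\ref{lem:match}.
\end{proof}

\subsection{The Probit and Log-log Links}

For probit, Theorem~\ref{thm:low1} gives a bound of order $(\log n)^{-3/2}$. To reach the correct order, we place ties of different sizes at different polynomial hazard levels.

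\begin{thm}\label{thm:low2}
Under the assumptions of Theorem~\ref{thm:main}(d), for large $n$, every estimator has worst-case expected error over $\Pq$ at least $(\log n)^{-p}/C$.
\end{thm}
\begin{proof}
Take $\eta=s/2$ and $K$ as in Lemma~\ref{lem:match}. Fix numbers $1+s>v_0>v_1>\dots>v_K>1+\eta$. For each $a=1,\dots,K$, fix $a+1$ distinct exponents $y_{a,0},\dots,y_{a,a}$ in $(v_a,v_{a-1})$, and put $\omega_a=v_1+\dots+v_{a-1}$, with $\omega_1=0$. Given a bounded positive vector $\pi=(\pi_{a,l})$, let $\nu$ put mass
\[
\pi_{a,l}\,n^{ay_{a,l}-\omega_a}\qquad\text{at}\qquad\lambda=n^{-y_{a,l}} .
\]
Since $ay_{a,l}-\omega_a\le y_{a,l}<1+s$, the total mass is less than $q$ for large $n$.

Let $b=\theta\mu(1/n)$. By \eqref{eq:lim}, $\Theta_b(n^{-y})\to\exp(\theta y^p)$. The normalized moments $n^{\omega_{a'}}I_{a',j}$, for $1\le a'\le K$ and $0\le j\le a'$, are linear in $\pi$. Write them as $X_n(\theta)\pi$. The entry of $X_n(\theta)$ in row $(a',j)$ and column $(a,l)$ is
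\[
n^{\omega_{a'}-\omega_a-(a'-a)y_{a,l}}\ \Theta_b(n^{-y_{a,l}})^j .
\]
If $a'>a$, the exponent of $n$ is $\sum_{i=a}^{a'-1}(v_i-y_{a,l})<0$. If $a'<a$, it is $\sum_{i=a'}^{a-1}(y_{a,l}-v_i)<0$. Hence $X_n(\theta)$ converges to a block-diagonal matrix $X(\theta)$. Its blocks are the Vandermonde matrices $(\exp(j\theta y_{a,l}^p))_{j,l}$, which are invertible for $\theta>0$.

Take $\theta=2^{-p-1}$ and all $\pi_{a,l}=1/2$. Then $I_{1,0}\to1$, and $I_{1,1}$ has a limit in $[1,e^{1/2}]$. Fix $\tilde\theta\in(0,\theta)$ so close to $\theta$ that $X(\tilde\theta)^{-1}X(\theta)\pi$ is positive. For large $n$, the vector $\tilde\pi=X_n(\tilde\theta)^{-1}X_n(\theta)\pi$ is positive and bounded. With $\tilde b=\tilde\theta\mu(1/n)$, it matches all moments \eqref{eq:Iaj} with $a\le K$ exactly. Lemma~\ref{lem:match} applies, and $b-\tilde b\asymp(\log n)^{-p}$.
\end{proof}

The two coefficients in this proof differ by a fixed factor. The hazard ratio between the groups stays bounded away from $1$, so the effect is easy to detect. Nevertheless, the relative error in its coefficient cannot tend to zero uniformly.

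\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:par} gives the term $\rho$ in every lower bound. Part (a) then follows from Theorem~\ref{thm:samp}, and part (c) from Theorem~\ref{thm:pert} with $\kappa_0=1/2$. For the upper bound in (b), output zero if $\kappa\le\eta$, and otherwise use Theorem~\ref{thm:pert} with $\kappa_0=\min(1,\kappa-\eta)$. For the lower bound, use Theorem~\ref{thm:low1} with a parameter $\eta'\in(0,s)$ such that $\kappa\eta'<\eta$. Part (d) follows from Theorems~\ref{thm:samp} and~\ref{thm:low2}. Without privacy, use the same algorithms with $\epsilon=1$.
\end{proof}

Finally, on a sufficiently fine grid, no covariate distribution rescues the probit link. We have not optimized the exponent in the next statement.

\begin{thm}
Let the link be probit and $q\ge n^{70}$. Fix any covariate distribution allowed in $\Pq$. For large $n$, every estimator has expected error at least $(\log n)^{-1/2}/C$ under some member of $\Pq$ with this covariate distribution.
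\end{thm}
\begin{proof}
Put $\ell=\sqrt{\log n}$ and fix a unit vector $v$. For $a\in\{5\ell,10\ell\}$, take $\beta=v/(2a)$, and let $\nu$ have density $ae^{-a\gamma-a^2/2}$ on $|\gamma+a|\le2\ell$. Its mass is at most $e^{a^2/2+2a\ell}\le n^{70}$. For large $n$, all hazards are at most $\Phi(-3\ell+1)\le n^{-4}$. With $z=x'\beta$, integration by parts gives
\[
\int_\R\Phi(\gamma+z)\,ae^{-a\gamma-a^2/2}\,d\gamma=e^{az}=e^{x'v/2},
\]
which does not depend on $a$. For $\gamma+z\le0$, the integrand is at most $2ae^{az}\Phi'(\gamma+z+a)$, because $M(0)<2$. The integral over $\gamma+z>0$ is at most $e^{az-a^2/2}$. Restricting to $|\gamma+a|\le2\ell$ therefore changes the integral by at most $n^{-2+o(1)}$. Thus $I_1(x)=e^{x'v/2}+o(1/n)$ for both values of $a$. Apply Lemma~\ref{lem:match} with $\eta=3$ and $K=1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have studied private discrete-time survival regression with an unspecified baseline, for regular links, in fixed dimension and under the conditions of Definition~\ref{def:class}. With at most $n^{1-s}$ periods, every such link permits the rate $n^{-1/2}+(n\epsilon)^{-1}$. With at least $n^{1+s}$ periods, an additional error $n^{-\kappa+o(1)}$ is unavoidable. This separates logit and cloglog, which keep the parametric rate on every grid, from probit, whose minimax rate becomes logarithmic.

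Several questions remain. For links outside Theorem~\ref{thm:main}(c), we have not determined the rate in the window $q=n^{1+o(1)}$. The factor $n^{o(1)}$ is also open in general, and with it the full boundary case $\kappa=1/2$. Particular covariate distributions may permit better rates than the worst case. Finally, the sampling algorithm takes time exponential in $d$, and we have not established the optimal dependence of the error on $d$.

\begin{thebibliography}{99}\small
\bibitem{allison} P. D. Allison. Discrete-time methods for the analysis of event histories. \emph{Sociological Methodology} 13, 1982.
\bibitem{ahw} P. Auer, M. Herbster and M. K. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1995.
\bibitem{baer} B. R. Baer. Semiparametric efficient estimation of the Cox regression coefficient when there can be ties. arXiv:2608.11399, 2026.
\bibitem{bgt} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
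\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cham} G. Chamberlain. Binary response models for panel data: identification and information. \emph{Econometrica} 78, 2010.
\bibitem{cms} K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.
\bibitem{cs} J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{JASA} 89, 1994.
\bibitem{cox} D. R. Cox. Regression models and life-tables. \emph{JRSS B} 34, 1972.
\bibitem{dj} G. Dhaene and K. Jochmans. Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 2015.
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{egea} M. Eg\'ea and M. Escobar-Bach. Local differential privacy in survival analysis using private failure indicators. arXiv:2311.01303, 2023.
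\bibitem{fkt} V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}, 2020.
\bibitem{hn} J. Hahn and W. Newey. Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 2004.
\bibitem{hy} E. K. H. Hung and Y. Yu. Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640, 2025.
\bibitem{hy2} E. K. H. Hung and Y. Yu. Differentially private hypothesis testing in survival analysis. arXiv:2605.16906, 2026.
\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 1999.
\bibitem{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{ns} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
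\bibitem{nh} T. T. Nguy\^en and S. C. Hui. Differentially private regression for discrete-time survival analysis. arXiv:1708.07436, 2017.
\bibitem{pg} R. L. Prentice and L. A. Gloeckler. Regression analysis of grouped survival data with application to breast cancer data. \emph{Biometrics} 34, 1978.
\bibitem{ra} M. Reimherr and J. Awan. KNG: the K-norm gradient mechanism. \emph{NeurIPS}, 2019.
\bibitem{suey} G. T. Sueyoshi. A class of binary response models for grouped duration data. \emph{Journal of Applied Econometrics} 10, 1995.
\bibitem{tan} Z. Tan. Consistent and robust inference in hazard probability and odds models with discrete-time survival data. arXiv:2012.03451, 2020.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 2012.
\bibitem{wy} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 2016.
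\end{thebibliography}

\end{document}
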